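\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{notation*}{Notation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bqed}{\nopagebreak\mbox{}\hfill$\blacksquare$\smallskip}
\def\e{\epsilon}
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\one{\mathbf{1}}

\begin{document}

\title{Power-Law Blackouts from Optimal Rationing of Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper relates the value of storage to the distribution of blackout sizes. Storage units with limited charging rates are connected by a convex transmission network, and face bounded, weather-dependent deficit shocks at Poisson times. They are operated to minimize the long-run average of a smooth, strictly convex blackout cost $g$ with $g'(0)=0$. It is shown that if charging can keep up with the shocks on average, with a margin, then the probability of a blackout larger than $x$ is at most a constant times the marginal value of storage capacity divided by $g'(x)$. If in addition every unit is needed in some contingency, a matching lower bound holds on a range of sizes that is exponentially wide when the capacities are large and comparable. The constants do not depend on the capacities. On this range, the cost $x^\beta$ produces a power law with exponent $\beta-1$, whatever the network and the shock distribution. For a single bus with independent shocks and cost $x^\beta$, exact Pareto limits are obtained at intermediate sizes as the capacity grows. Below critical load the exponent is $\beta-1$, and discounting lowers it by an explicit factor. Without discounting, it is $\beta+1$ at critical load and, for the excess over the unavoidable curtailment, $3$ above critical load.
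\end{abstract}

\begin{IEEEkeywords}
Storage, Ramp Constraints, Reliability, Blackout Statistics, Power Laws
\end{IEEEkeywords}

\section{Introduction}

An operator who covers supply deficits from a finite store may shed some load early, in order to keep energy for a worse event. Such rationing affects both what the store is worth and how blackout sizes are distributed. ParandehGheibi, Roozbehani, Ozdaglar and Dahleh \cite{PROD} (see also \cite{PRDO}) formulated this problem for one bus with compound Poisson shocks, and determined the structure of the optimal policy. They studied the value of capacity and the probability of large blackouts numerically, as two separate metrics, and found that rationing exchanges large blackouts for small ones. What distribution of blackouts does optimal rationing produce, and how is it related to the value of storage?

We answer both questions, up to constant factors, for networks of storage units. Let $X$ be the blackout caused by a shock in steady state, under a policy that minimizes the average of a smooth, strictly convex cost $g$ with $g'(0)=0$. Suppose that the charging rates suffice on average, with a margin, and that each unit is needed in some contingency. Our main result is that
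\begin{equation}\label{eq:law}
\pr(X>x)\ \asymp\ \frac{\text{marginal value of storage capacity}}{g'(x)},
\end{equation}
with constants that do not depend on the capacities. The upper bound holds for all $x$. The lower bound holds from a fixed size down to a cutoff, which is exponentially small when the capacities are large and comparable.

On this range the two metrics of \cite{PROD} are therefore equivalent. For a quadratic cost the tail is of order $1/x$, even if all shocks have the same size. More storage lowers the whole curve and leaves its exponent unchanged.

For the single-bus model of \cite{PROD} with $g(x)=x^\beta$, we sharpen \eqref{eq:law} to a Pareto limit at intermediate sizes, and show that discounting makes the tail heavier. For the average cost we also treat critical load and overload, where the exponent changes from $\beta-1$ to $\beta+1$ and to $3$, respectively.

The network result is proved without computing the optimal policy. The price of stored energy is a martingale except when a unit is full or empty, and the marginal value of capacity is the rate at which price is created at full units. We show that a positive drift forces the price vector to fluctuate in proportion to its size, which gives the upper bound. For the lower bound, we show that the cost-to-go must carry the average cost through every intermediate scale and cannot skip scales.

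Observed blackout sizes are well described by power laws. Proposed causes include cascades near a critical point \cite{Dobson}, optimized static design \cite{HOT}, and heavy-tailed city sizes \cite{NSZ,JSVZ}. The mechanism behind \eqref{eq:law} involves no cascade, no critical loading and no heavy-tailed input. It shares with \cite{HOT} the idea that optimization can create heavy tails. In the storage literature, exponential decay of the loss-of-load probability is established for one store in \cite{SuElGamal,DNK}, networks are studied through linear-quadratic designs in \cite{KMTZ}, and precautionary operation is computed in \cite{SIP}. For piecewise linear costs, the effect of capacity has been expressed through loss episodes or level crossings \cite{Cassandras,BKP,Hanser}. To our knowledge, no two-sided estimate of the blackout distribution under optimal rationing was available, even for one bus.

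Several ingredients come from elsewhere. The martingale property of storage prices is classical \cite{Schechtman,DL}, and it is known that these prices can have an invariant law with infinite mean \cite{BBW}. Our upper bound is modeled on the weak-type inequality for martingale square functions \cite{Burkholder}. The discounted exponent is a ratio of two exponential rates, as in \cite{RH}. A Brownian counterpart of the exponent $3$ can be read from the solution of the pursuit problem in \cite{LS}.

Section \ref{sec:model} describes the model, Section \ref{sec:main} states the results, and Section \ref{sec:conc} concludes. The proofs of the theorems are in the Appendix.

\begin{notation*}
We write $|\cdot|$ for the $\ell^1$ norm, $\one$ for a vector of ones, and $\I$ for an indicator. Inequalities, minima $\wedge$ and positive parts $[\cdot]^+$ are componentwise. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the data of the model, but never on the storage capacities. We write $a\asymp b$ if $b/K\le a\le Kb$, and $a\sim b$ if $a/b\to1$.
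\end{notation*}

\section{The Model}\label{sec:model}

\subsection{Supply and Demand}
There are $m$ buses. As in \cite{PROD}, nominal supply and demand are balanced, and deficits occur at the times of a Poisson process of rate $Q$. The $k$-th shock carries a mark $\xi_k=(z_k,W_k,\mathcal P_k)$, and the marks are independent of the arrival times.

The \emph{weather} $z_k$ is a Markov chain on a finite set. All its transition probabilities are at least $\delta>0$, and its invariant law is $\nu$. Given the weather sequence, the pairs $(W_k,\mathcal P_k)$ are independent, with a law that depends only on $z_k$. The vector $W_k\in[0,B]^m$ lists the energy deficits. It may be zero, so the rate of actual deficits can depend on the weather.

The set $\mathcal P_k$ consists of the vectors of net imports that the network can carry during the shock. It belongs to a finite family of compact convex subsets of $[-B,B]^m$ that contain the origin. This covers DC power flow with line limits and random line outages.

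\subsection{Storage}
Buses $1,\dots,n$ have storage units. Unit $i$ has capacity $\bar s_i>0$ and charges at rate $r_i>0$ until it is full. Thus, $t$ time units without a shock take the level $y$ to
\[
y\oplus t=(y+rt)\wedge\bar s .
\]
Discharge is instantaneous. We put $s_{\min}=\min_i\bar s_i$ and $s_{\max}=\max_i\bar s_i$, and pad vectors in $\R^n$ with zeros when they are used in $\R^m$.

\subsection{Reliability Metric}
If the energy $u\in\R^m$ is injected during a shock, the stage cost is
\begin{equation}\label{eq:G}
G(u,\xi)=\min_{f\in\mathcal P}\ \sum_{j=1}^m g\big([W_j-u_j-f_j]^+\big).
\end{equation}
For a minimizing $f$, the unserved energy at bus $j$ is $X_j=[W_j-u_j-f_j]^+$. In particular, a bus may shed load in order to export. The \emph{blackout size} is $X=\max_jX_j$.

\begin{assumption}\label{as:cost}
The function $g$ is strictly convex and continuously differentiable on $[0,\infty)$, and $g(0)=g'(0)=0$.
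\end{assumption}

\subsection{Problem Formulation}
A policy is a measurable rule that selects a withdrawal $0\le u\le s\wedge 2B\one$ from the current level $s$ and the current mark. Larger withdrawals would not reduce \eqref{eq:G}.

We use the following names for one step. The system starts from level $y$ and weather $z$, just after a shock. After an exponential time $\tau$ the level is $s=y\oplus\tau$, and the mark $\xi=(z',W,\mathcal P)$ arrives. The withdrawal $u$ leaves the level $y'=s-u$. We write $\E_z$ for expectation over $(\tau,\xi)$ given the weather $z$, and $\E_\nu=\sum_z\nu_z\E_z$.

A long interval without shocks fills all units. Hence, under every policy, the chain $(y,z)$ satisfies Doeblin's condition and has a unique invariant law. The symbols $\E$ and $\pr$ refer to a step in this steady state. The optimal cost per shock is
\[
\rho=\rho(\bar s)=\min_{\text{policies}}\E[G(u,\xi)].
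\]

\begin{assumption}\label{as:drift}
There are $\e_0>0$ and a bounded measurable dispatch $u^\circ(\xi)\in\R^n_+$ such that $G(u^\circ(\xi)-\e_0\one,\xi)=0$ almost surely, where $\one\in\R^m$, and $Q\,\E_\nu[u_i^\circ]<r_i$ for all $i\le n$.
\end{assumption}

\begin{assumption}\label{as:needed}
For each $i\le n$, the event $W_i>\max_{f\in\mathcal P}f_i$ has positive probability.
\end{assumption}

Assumption \ref{as:drift} says that unlimited stores could cover all shocks, with a margin. The drift may still be negative in bad weather. Assumption \ref{as:needed} says that the deficit at each storage bus sometimes exceeds what the bus can import, however rarely. For one bus with $\mathcal P=\{0\}$, the two assumptions reduce to $0<Q\E[W]<r$.

\section{Main Results}\label{sec:main}

\subsection{Characterization of the Value of Storage}
We first collect the facts from dynamic programming that define the price of stored energy and the marginal value of capacity.

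\begin{theorem}\label{thm:price}
Let Assumption \ref{as:cost} hold.

(i) There is a bounded function $h(y,z)$, convex and nonincreasing in $y\in\R^n_+$, with minimum $0$, such that
\begin{equation}\label{eq:bellman}
h(y,z)+\rho=\E_z[J(y\oplus\tau,\xi)],\qquad J(s,\xi)=\min_{0\le u\le s}\{G(u,\xi)+h(s-u,z')\}.
\end{equation}
Optimal policies exist, and are those that attain this minimum almost surely in their steady state.

(ii) The function $J(\cdot,\xi)$ is differentiable on $(0,\infty)^n$. Define the prices
\[
p=-\nabla J(s,\xi),\qquad \tilde p_i=p_i\,\I_{\{s_i<\bar s_i\}},\qquad q=q(y,z)=\E_z[\tilde p],\qquad q'=q(y',z').
\]
Then $0\le p_i\le g'(2B)$, and $-q$ is a subgradient of $h(\cdot,z)$ at $y$. Every minimizer in \eqref{eq:bellman} satisfies
\begin{equation}\label{eq:kkt}
p_i\ge g'(X_i),\ \text{with equality if }u_i>0;\qquad p_i\ge q_i',\ \text{with equality if }y_i'>0 .
\end{equation}

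(iii) Under an optimal policy, let
\begin{equation}\label{eq:c}
c=\E[p-\tilde p]=\E[p-q']\ \ge 0 .
\end{equation}
The function $\rho$ is convex, and $-c$ is a subgradient of $\rho$ at $\bar s$. In particular, $c=-\nabla\rho(\bar s)$ for almost every $\bar s$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We call $|c|$ the \emph{marginal value of storage}. It is the rate at which the optimal cost falls when all units are enlarged by the same amount.

\subsection{Blackout Statistics in a Network}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Consider any capacities and any optimal policy.

(i) Under Assumptions \ref{as:cost} and \ref{as:drift},
\begin{equation}\label{eq:upper}
\pr(X>x)\le K\,\frac{|c|}{g'(x)}\qquad\text{for all }x>0 .
\end{equation}
Moreover, $\rho\le K|c|$ and $\rho\le m\,g(B)\,e^{-s_{\min}/K}$. Here $K$ does not depend on $g$ either.

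(ii) If Assumption \ref{as:needed} also holds, then $0<\rho\asymp|c|$, and
\begin{equation}\label{eq:two}
\pr(X>x)\asymp\frac{|c|}{g'(x)}\qquad\text{whenever}\quad K(1+s_{\max})\rho\le g'(x)\le 1/K .
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:power}
Let $g(x)=x^\beta$ with $\beta>1$, and let Assumptions \ref{as:drift} and \ref{as:needed} hold. Let the capacities tend to infinity with $s_{\max}/s_{\min}$ bounded. Then, eventually,
\[
\pr(X>x)\asymp\rho\,x^{-(\beta-1)}\qquad\text{for }e^{-s_{\min}/K}\le x\le 1/K .
\]
Furthermore, $\E[X]=\rho^{\min\{1,\,1/(\beta-1)\}+o(1)}$. Both statements also hold for the total unserved energy $\sum_jX_j$.
\end{corollary}
\begin{proof}
The first statement follows from \eqref{eq:two} and the exponential bound on $\rho$. For the second, integrate $\min\{1,K\rho x^{1-\beta}\}$ over $[0,2B]$ to get the upper bound. For the lower bound, use $\E[X]\ge x\pr(X>x)$ at the two ends of the range in \eqref{eq:two}, noting that $\log(1+s_{\max})=o(\log(1/\rho))$. Finally, $X\le\sum_jX_j\le mX$.
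\end{proof}

The small blackouts thus matter. Under the cubic cost used in \cite{PROD}, the expected unserved energy decays only as $\rho^{1/2+o(1)}$.

The power law is an effect of rationing. Under the myopic policy $u=s\wedge W$ at a single bus, every blackout leaves the store empty. For a small fixed $\eta$, the next shock then causes a blackout larger than $\eta$ with probability bounded below. Hence $\pr(X>x)\asymp\pr(X>0)$ for all $x\le\eta$, and the tail is flat.

Theorem \ref{thm:main} also yields a planning rule. Suppose that positive capacities minimize $\rho(\bar s)+\kappa\cdot\bar s$, where $\kappa_i$ is the capital cost of a unit of capacity per shock. Then $-\kappa$ is a subgradient of $\rho$, and hence a convex combination of limits of gradients \cite[Thm.~25.6]{Rock}. Under Assumptions \ref{as:cost}--\ref{as:needed} it follows that $\rho\asymp|\kappa|$, so $\pr(X>x)\asymp|\kappa|/g'(x)$ on the range in \eqref{eq:two}. This is a counterpart, for storage, of the rule that equates loss-of-load expectation with the cost of generating capacity divided by the value of lost load.

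\subsection{Blackout Statistics at a Single Bus}
We now take the model of \cite{PROD}: $m=n=1$, $\mathcal P=\{0\}$, and independent, identically distributed shocks with $\pr(W>0)>0$. For $\theta>0$, we use the policy that minimizes the expected cost discounted at rate $\theta$, from every initial level. For $\theta=0$, we use an average-cost optimal policy. In both cases $X$ has its steady-state law. Define
\[
b(x)=r-Q\,\E[W-x]^+,\qquad x^*=\min\{x\ge0:\ b(x)\ge0\}.
\]
Thus $x^*$ is the least cap on blackout size that charging can sustain on average. It is zero unless $Q\E[W]>r$. When $Q\E[W]<r$, let $\gamma_\theta$ be the positive root of
\begin{equation}\label{eq:lundberg}
Q\big(\E[e^{\gamma W}]-1\big)=r\gamma+\theta .
\end{equation}

\begin{theorem}\label{thm:single}
Let $g(x)=x^\beta$ with $\beta>1$. Let $\bar s\to\infty$ and $0<\e\to0$. In each of the following cases,
\[
\pr\big(X-x^*>t\e\ \big|\ X-x^*>\e\big)\ \longrightarrow\ t^{-\alpha}\qquad\text{for every }t\ge1 .
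\]

(i) If $Q\E[W]<r$, $\theta\ge0$ and $\limsup\bar s^{-1}\log(1/\e)<\gamma_\theta/(\beta-1)$, then $\alpha=(\beta-1)\gamma_0/\gamma_\theta$.

(ii) If $Q\E[W]=r$, $\theta=0$ and $\e\bar s\to\infty$, then $\alpha=\beta+1$.

(iii) If $Q\E[W]>r$, $\theta=0$ and $\e\bar s\to\infty$, then $\alpha=3$.

\noindent In cases (ii) and (iii), moreover,
\begin{equation}\label{eq:sharp}
\pr(X>x^*+\e)\ \sim\ \frac{(\alpha-1)^2}{2\alpha}\cdot\frac{c\ \E[(W-x^*)^2\mid W>x^*]}{\e^3\,g''(x^*+\e)} .
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Since $\gamma_\theta$ increases with $\theta$, a more impatient operator produces a smaller exponent. Case (ii) shows that the strict inequality in Assumption \ref{as:drift} is needed for the exponent $\beta-1$. In case (iii) the exponent no longer depends on $\beta$. Formula \eqref{eq:sharp} expresses risk as the product of the marginal value of storage and a second moment of the shocks. At critical load this moment is proportional to the volatility defined in \cite{PROD}.

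\section{Conclusions}\label{sec:conc}
Under Assumptions \ref{as:cost}--\ref{as:needed}, and on the range in \eqref{eq:two}, average-cost optimal rationing makes the probability of exceeding a blackout size comparable to the marginal value of storage divided by the marginal cost at that size. With a power cost, bounded shocks then give scale-free blackouts. The law has a fixed upper cutoff, and its range grows toward small sizes as storage is added. It describes deliberate curtailment, and we do not claim that it explains historical cascading failures. We have not determined whether Assumption \ref{as:needed} can be weakened to cover redundant units, or what the exponents are in networks under discounting or overload.

\appendix

{\bf Proof of Theorem \ref{thm:price}}:
The function $G$ is convex in $u$. Fixing an optimal $f$ in \eqref{eq:G} gives a differentiable function that touches $G$ from above. Hence $G$ is differentiable, with $\partial G/\partial u_j=-g'(X_j)$. In particular, $X_j$ does not depend on the choice of $f$, and for $u\ge0$ the slopes are bounded by $\Lambda=g'(2B)$. We also note that
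\begin{equation}\label{eq:minor}
\E_z[F]\ge\delta\,\E_{\tilde z}[F]\qquad\text{for all }z,\tilde z\text{ and all }F(\tau,\xi)\ge0 .
\end{equation}

\emph{Part (i):} The right side of the first equation in \eqref{eq:bellman} defines an operator on bounded functions $h$. It preserves the closed class of functions that are convex, nonincreasing, and $\Lambda$-Lipschitz in each coordinate of $y$. From every state, $s=\bar s$ with probability at least $\delta_0=\exp(-Q\max_i\bar s_i/r_i)$. By \eqref{eq:minor}, the operator contracts the seminorm $\sup h-\inf h$ by the factor $1-\delta\delta_0$. So \eqref{eq:bellman} has a solution in this class with some constant $\rho^*$ in place of $\rho$, and we normalize it by $\min h=0$.

In the steady state of any policy, $\E[G]\ge\E[J(s,\xi)-h(y',z')]=\rho^*$, with equality exactly when the minimum is attained almost surely. The minimizer of least Euclidean norm defines a policy, so $\rho^*=\rho$.

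\emph{Part (ii):} Let $s\in(0,\infty)^n$, let $u$ be a minimizer, and let $e_i$ be a coordinate vector. Then
\begin{equation}\label{eq:touch}
\begin{aligned}
J(s+te_i,\xi)&\le G(u+te_i,\xi)+h(y',z') &&\text{for } t\ge-u_i,\\
J(s+te_i,\xi)&\le G(u,\xi)+h(y'+te_i,z') &&\text{for } t\ge-y_i',
\end{aligned}
\end{equation}
with equality at $t=0$. Let $\Delta$ be the supremum, over all $z$ and all $y$ with $y_i>0$, of the gap $\partial_i^+h-\partial_i^-h$ between the one-sided partial derivatives. Either $u_i>0$ or $y_i'>0$, so \eqref{eq:touch} shows that the corresponding gap of $J$ is at most $\Delta$. By dominated convergence,
\[
\partial_i^\pm h(y,z)=\E_z\big[\partial_i^\pm J(y\oplus\tau,\xi)\,\I_{\{y_i+r_i\tau<\bar s_i\}}\big].
\]
Thus $\Delta\le(1-\delta_0)\Delta$, and $\Delta=0$. A convex function that has all its partial derivatives is differentiable, so $J$ is differentiable. The last display gives $q_i=-\partial_i^+h$, and \eqref{eq:touch} gives \eqref{eq:kkt}.

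For any $\hat y\ge0$, convexity of $J$, the inequality $p\ge0$ and concavity of $y\mapsto y\oplus\tau$ give
\[
J(\hat y\oplus\tau,\xi)\ge J(s,\xi)-\tilde p\cdot(\hat y-y).
\]
Taking expectations shows that $-q$ is a subgradient.

\emph{Part (iii):} The two expressions in \eqref{eq:c} agree because $\E[\tilde p]=\E[q]=\E[q']$. Run a second system, with capacities $\bar s+\Delta s$ and its own optimal policy, on the same shocks, and mark its variables with hats. By convexity of $G$ and \eqref{eq:kkt},
\begin{align*}
\hat G-G&\ge-p\cdot(\hat u-u)=p\cdot(\hat y'-y')-p\cdot(\hat s-s)\\
&\ge q'\cdot(\hat y'-y')-\tilde p\cdot(\hat y-y)-(p-\tilde p)\cdot\Delta s .
\end{align*}
Given the past, $\tilde p$ has mean $q$. So the expectations of the first two terms telescope over successive shocks. Averaging gives $\rho(\bar s+\Delta s)\ge\rho(\bar s)-c\cdot\Delta s$. A function with a subgradient at every point is convex. \bqed

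The proof of Theorem \ref{thm:main} uses three lemmas. We fix an optimal policy. After changing it on a null set, we may assume that it attains the minimum in \eqref{eq:bellman} everywhere. We write $Y=g'(X)$.

\begin{lemma}\label{lem:weak}
Under Assumptions \ref{as:cost} and \ref{as:drift}, we have $Y\le K|p|$ almost surely, and
\[
\pr(|q|>\lambda)+\pr(|p|>\lambda)\le K|c|/\lambda\qquad\text{for all }\lambda>0 .
\]
The constants do not depend on $g$.
\end{lemma}
\begin{proof}
By convexity,
\[
0=G(u^\circ-\e_0\one,\xi)\ge G(u,\xi)-\sum_{j\le m}g'(X_j)(u_j^\circ-\e_0-u_j).
\]
Hence $\e_0Y\le\sum_{i\le n}g'(X_i)u_i^\circ\le K|p|$, by \eqref{eq:kkt}.

Next we show that the price must fluctuate. Fix a state $(y,z)$. Since the dispatch $u^\circ$ has no stage cost,
\[
h(y,z')\ge J(y+u^\circ,\xi)\ge J(s,\xi)-p\cdot(y+u^\circ-s).
\]
Apply $\E_\nu$ with $y$ fixed. As $\nu$ is invariant, \eqref{eq:bellman} gives $\E_\nu[J(s,\xi)-h(y,z')]=\rho\ge0$. Therefore $\E_\nu[p\cdot(y+u^\circ-s)]\ge0$.

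Put $\zeta=u^\circ-r(\tau\wedge T)$, with the constant $T$ so large that $\E_\nu[\zeta_i]<0$ for all $i$. The increment $s_i-y_i$ is nonnegative, and it equals $r_i\tau$ if $s_i<\bar s_i$. Since $\zeta$ and $u^\circ$ are bounded,
\[
0\le\E_\nu[\tilde p\cdot\zeta]+K\,\E_\nu|p-\tilde p|\le q\cdot\E_\nu[\zeta]+K\,\E_\nu|\tilde p-q|+K\,\E_\nu|p-\tilde p| ,
\]
where $q=q(y,z)$. By \eqref{eq:minor} we may replace $\E_\nu$ by $\E_z$ in the last two terms. Define
\[
D_i=\E_z[q_i-\tilde p_i]^+=\tfrac12\E_z|\tilde p_i-q_i|,\qquad I=\E_z|p-\tilde p| .
\]
We have shown that $|q|\le K(\sum_iD_i+I)$. Multiplying by $|q|$ and using Young's inequality gives
\begin{equation}\label{eq:fluct}
|q|^2\le K\Big(\sum_iD_i^2+\lambda I\Big)\qquad\text{if }|q|\le\lambda .
\end{equation}

Now we bound the fluctuations in steady state. Let $\phi$ be concave with $\phi'(t)=[1-t/\lambda]^+$. By stationarity and \eqref{eq:kkt},
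\[
\E[\phi(q_i)]=\E[\phi(q_i')]\le\E[\phi(p_i)]\le\E[\phi(\tilde p_i)]+c_i .
\]
Since $\tilde p_i$ has conditional mean $q_i$, this gives
\[
\E\big[\phi(q_i)+\phi'(q_i)(\tilde p_i-q_i)-\phi(\tilde p_i)\big]\le c_i .
\]
The integrand is nonnegative, and it equals $(q_i-\tilde p_i)^2/(2\lambda)$ when $\tilde p_i\le q_i\le\lambda$. By Jensen's inequality, $\E[D_i^2;\,q_i\le\lambda]\le2\lambda c_i$. Also $\E[I]=|c|$. So \eqref{eq:fluct} yields $\E[|q|^2;\,|q|\le\lambda]\le K\lambda|c|$ for every $\lambda>0$.

It follows that $\pr(2^k\lambda<|q|\le2^{k+1}\lambda)\le K2^{-k}|c|/\lambda$. Summing over $k\ge0$ proves the bound for $q$. The bound for $p$ follows from $|p|=|q'|+|p-q'|$, \eqref{eq:c} and Markov's inequality.
\end{proof}

For $v>0$, let $\mathcal S_v$ be the event that $\min_{\tilde z}h(s,\tilde z)\le2v$. The next lemma shows that a single shock cannot skip scales.

\begin{lemma}\label{lem:stress}
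Under Assumptions \ref{as:cost}--\ref{as:needed}, we have $\rho>0$ and $|c|\le K\rho$. There are positive constants $v_0$ and $K_1$, independent of the capacities, such that $Y\le K_1v$ almost surely on $\mathcal S_v$ whenever $\rho\le v\le v_0$.
\end{lemma}
\begin{proof}
Say that a shock has type $i$ if $W_i-\max_{f\in\mathcal P}f_i\ge2\eta$. Choose $\eta>0$ so that every type $i\le n$ has positive probability. At a shock of type $i$, either $X\ge\eta$ or $u_i\ge\eta$.

Put $B'=2B+1$. Choose an integer $\ell$ with $\ell\eta\ge B'+\max_ir_i$, and let $L=n\ell$. A \emph{stress run} occurs if the next $L$ shocks arrive within one unit of time and consist of $\ell$ shocks of type $1$, then $\ell$ of type $2$, and so on. By \eqref{eq:minor}, its probability is at least a constant $\delta_1>0$, whatever the past.

A stress run that starts at level $y$ either contains a blackout of size at least $\eta$, or ends at a level at most $y-B'\one$. The second outcome requires $y\ge B'\one$, and cannot be repeated indefinitely. Hence $\rho>0$, and
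\[
L\rho\ge\delta_1g(\eta)\,\pr(\min_iy_i=0).
\]
By \eqref{eq:kkt} and \eqref{eq:c}, $|c|\le n\Lambda\,\pr(\min_iy_i'=0)\le K\rho$.

For the last claim, note that \eqref{eq:bellman} and \eqref{eq:minor} give
\begin{equation}\label{eq:weather}
h(y,z)+\rho\ge\delta\,h(y,\tilde z)\qquad\text{for all }y,z,\tilde z .
\end{equation}
Suppose that $h(s,\tilde z)\le2v$, and iterate \eqref{eq:bellman} $L$ times from the state $(s,\tilde z)$. The sum of the $L$ stage costs and the terminal value of $h+\rho$ has mean $h(s,\tilde z)+(L+1)\rho\le(L+3)v$. So, on some stress run, this sum is at most $(L+3)v/\delta_1$. If $v_0$ is small, that is less than $g(\eta)$, and the run must end at a level at most $s-B'\one$. Thus $s\ge B'\one$. By monotonicity and \eqref{eq:weather}, $h(s-B'\one,\cdot)\le Kv$ in every weather.

Any shock at level $s$ now leaves $y'\ge s-2B\one\ge\one$. Hence $p=q'$, and the subgradient inequality gives
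\[
|p|\le h(y'-\one,z')-h(y',z')\le h(s-B'\one,z')\le Kv .
\]
Finally, $Y\le K|p|$ by Lemma \ref{lem:weak}.
\end{proof}

\begin{lemma}\label{lem:flux}
Let Assumption \ref{as:cost} hold, and put $H=h(s,z)$. There is a constant $K_2$ such that, for all $v>0$,
\[
\rho\,\pr(H\le v)\le\E\big[m\,g(X)+K_2Y^2/v;\ \mathcal S_v\big].
\]
\end{lemma}
\begin{proof}
For fixed $s$, let $\bar J(s,z)=\E_z[J(s,\xi)]$. By \eqref{eq:bellman},
\[
h(y\oplus t,z)+\rho=\int_t^\infty Qe^{-Q(t'-t)}\bar J(y\oplus t',z)\,dt',
\]
and therefore
\begin{equation}\label{eq:hjb}
\frac{d}{dt}h(y\oplus t,z)=Q\,\big(h+\rho-\bar J\big)(y\oplus t,z).
\end{equation}
Let $\psi$ be concave with $\psi'(t)=\min\{1,[2-t/v]^+\}$, and put $H'=h(y',z')$. Every Lipschitz function $F$ satisfies $\E[F(\tau)]-F(0)=\E[F'(\tau)]/Q$. Apply this to $F(t)=\psi(h(y\oplus t,z))$, given $(y,z)$. Use \eqref{eq:hjb}, the identity $J(s,\xi)=G+H'$, and the fact that $h(y,z)$ and $H'$ have the same law. The result is
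\begin{equation}\label{eq:flux}
\rho\,\E[\psi'(H)]=\E[\psi'(H)G]+\E\big[\psi(H)+\psi'(H)(H'-H)-\psi(H')\big].
\end{equation}
The left side is at least $\rho\,\pr(H\le v)$. The two integrands on the right are at most $m\,g(X)$ and $(H'-H)^2/(2v)$. Both vanish outside $\mathcal S_v$, because $H'\ge h(s,z')$. Since $\mathcal S_v$ depends only on $s$, it remains to prove that
\begin{equation}\label{eq:var}
\E[(H'-H)^2\mid s,z]\le K\,\E[Y^2\mid s,z].
\end{equation}

Fix $s$, and let $A=J(s,\xi)-h(s,z')$. By the subgradient inequality and \eqref{eq:kkt},
\[
0\le H'-h(s,z')\le A\le G+q'\cdot u\le G+\sum_ig'(X_i)u_i\le KY .
\]
Let $O=\max h(s,\cdot)-\min h(s,\cdot)$, and let $\tilde z$ attain the maximum. Monotonicity of $J$ and \eqref{eq:bellman} give $\bar J\ge h$, so
\[
0\le\bar J(s,\tilde z)-h(s,\tilde z)\le\E_{\tilde z}[A]-\delta O .
\]
By \eqref{eq:minor}, $O\le K\E_z[Y]$. Hence $|H'-H|\le KY+K\E_z[Y]$, which proves \eqref{eq:var}.
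\end{proof}

{\bf Proof of Theorem \ref{thm:main}}:
\emph{Part (i):} Inequality \eqref{eq:upper} follows from Lemma \ref{lem:weak}. It gives
\[
\rho\le m\int_0^{2B}g'(x)\,\pr(X>x)\,dx\le K|c| .
\]
By Theorem \ref{thm:price}(iii), the convex function $R(t)=\rho(\bar s-t\one)$ therefore satisfies $R'\ge R/K$ almost everywhere on $[0,s_{\min})$. Since $R\le m\,g(B)$, the exponential bound follows.

\emph{Part (ii):} Lemma \ref{lem:stress} and part (i) give $0<\rho\asymp|c|$. So there is a constant $K_3$ such that
\begin{equation}\label{eq:K3}
\pr(Y>\lambda)\le K_3\rho/\lambda\qquad\text{for all }\lambda>0 .
\end{equation}
The minimum of $h$ is attained at $y=\bar s$, so \eqref{eq:weather} gives $h(\bar s,z)\le\rho/\delta$ for every $z$. By the subgradient inequality, $H\le h(y,z)\le\rho/\delta+s_{\max}|q|$. Lemma \ref{lem:weak} then provides a constant $K_4\ge1$ such that $\pr(H\le v)\ge1/2$ for $v\ge K_4(1+s_{\max})\rho$. If also $v\le v_0$, Lemmas \ref{lem:stress} and \ref{lem:flux} give
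\begin{equation}\label{eq:half}
\frac\rho2\le m\,\E[g(X);\,Y\le K_1v]+\frac{K_2}{v}\,\E[Y^2;\,Y\le K_1v].
\end{equation}
Integrating \eqref{eq:K3}, we find
\[
\E[g(X);\,X\le x]\le K_3\rho x,\qquad \E[Y^2;\,Y\le\lambda]\le2K_3\rho\lambda .
\]
Since $(g')^{-1}(K_1v)\to0$ as $v\to0$, we can decrease $v_0$, independently of the capacities, so that the first term on the right of \eqref{eq:half} is at most $\rho/8$. Put $\lambda=v/(16K_2K_3)$. The event $Y\le\lambda$ contributes at most $\rho/8$ to the second term. What remains is
\[
\rho/4\le K_2K_1^2\,v\,\pr(Y>\lambda).
\]
Thus $\pr(Y>\lambda)\ge\rho/(K\lambda)$ for $K(1+s_{\max})\rho\le\lambda\le1/K$. Taking $\lambda=g'(x)$ completes the proof. \bqed

We turn to the single bus, with $g(x)=x^\beta$. For $\theta>0$, the Bellman equation is $h(y)=\E[e^{-\theta\tau}J(y\oplus\tau,W)]$, and $0\le h\le Qg(B)/\theta$. The proof of Theorem \ref{thm:price}(ii) applies unchanged, apart from the discount factor. So, for all $\theta\ge0$, the conditions \eqref{eq:kkt} hold with
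\begin{equation}\label{eq:q}
q(y)=\E\big[e^{-\theta\tau}p(y+r\tau,W);\ y+r\tau<\bar s\big].
\end{equation}
The function $p$ is bounded, continuous and nonincreasing in its first argument. Hence $q$ is Lipschitz, $q(\bar s)=0$, and $\omega=-dq/dy$ satisfies
\begin{equation}\label{eq:ode}
r\,\omega(y)=Q\,\E[p(y,W)]-(Q+\theta)\,q(y),\qquad 0<y<\bar s .
\end{equation}
Define $x(y)=(g')^{-1}(q(y))$, $\bar F(w)=\pr(W>w)$ and $\Pi(y)=\pr(s<y)$. From now on, $y$ denotes a deterministic level. The description of the policy in the next lemma is a form of the kernel representation in \cite[Thm.~5]{PROD}.

\begin{lemma}\label{lem:single}
The function $q$ is strictly decreasing on $[0,\bar s]$. For $0<y\le s$,
\begin{equation}\label{eq:cross}
y'<y\iff p>q(y)\iff W>x(y)+s-y .
\end{equation}
If $s>B$, then $p=q(y')$, $X=W\wedge x(y')$ and $y'=s-W+X$. On $(0,\bar s)$, the function $\Pi$ has the density
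\begin{equation}\label{eq:pi}
\pi(y)=\frac Qr\,\pr(y'<y\le s)=\frac Qr\,\E\big[\bar F(x(y)+s-y);\ s\ge y\big],
\end{equation}
which is positive if $\bar F(x(y))>0$. For $0<y<\bar s-B$,
\begin{align}
\pr(X>x(y))&=\bar F(x(y))\,\Pi(y)+\frac rQ\,\pi(y),\label{eq:tail}\\
b(x(y))\,\Pi(y)&\le r\int_y^{y+B}\pi(v)\,dv .\label{eq:deep}
\end{align}
\end{lemma}
\begin{proof}
Let $y_0$ be the first zero of $q$, and suppose that $y_0<\bar s$. By \eqref{eq:q}, $p(s,W)=0$ almost surely for $y_0<s<\bar s$. By \eqref{eq:kkt}, this forces $X=0$ and $y'\ge y_0$, so $W\le s-y_0$. That is false with positive probability when $s$ is near $y_0$. So $q>0$ on $[0,\bar s)$, and hence $p(s,W)>0$ for $s<\bar s$. Strict monotonicity now follows from \eqref{eq:q}. In particular, the optimal withdrawal never exceeds $W$.

The level $y'$ minimizes the strictly convex function $t\mapsto g([W-s+t]^+)+h(t)$ on $[0,s]$. Its derivative at $y$ is positive exactly when $W>x(y)+s-y$. Together with \eqref{eq:kkt}, this gives \eqref{eq:cross} and the statements for $s>B$. It also shows, for every $s$, that $X>x(y)$ exactly when $W>x(y)+[s-y]^+$.

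By stationarity, $\Pi(y)=\E[1-e^{-Q[y-y']^+/r}]$. This function is Lipschitz, with derivative $(Q/r)(\pr(y'<y)-\Pi(y))$ almost everywhere. That gives \eqref{eq:pi}, and then \eqref{eq:tail}. If $\bar F(x(y))>0$, a quick run of shocks that exceed $x(y)$ by a fixed amount takes a full store below $y$. So $\pi(y)>0$.

Finally, integrate \eqref{eq:pi} over the levels $v\in(0,y)$, using $x(v)\ge x(y)$. This gives $r\,\Pi(y)\le Q\,\E[W-x(y)]^+\,\Pi(y+B)$. Inequality \eqref{eq:deep} follows if $b(x(y))\ge0$, and is trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:N}
Let $\theta=0$, and define $N(x)=Q\rho-Q\,\E[g(W\wedge x)]+g'(x)b(x)$. Then $N'=g''b$ and $N(x^*)\ge0$. For $0<y<\bar s$,
\begin{align}
N(x(y))&=Q\int_0^B\bar F(w)\big(p(y,w)-q(y)\big)\,dw\ \le\ rB\,\omega(y),\label{eq:N}\\
c&=\E\big[[p-q(y)]^+;\ s\ge y\big].\label{eq:cons}
\end{align}
For $B<y<\bar s$,
\begin{equation}\label{eq:omega}
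\omega(y)=\frac Qr\int_0^B\bar F\big(x(y-v)+v\big)\,\omega(y-v)\,dv .
\end{equation}
\end{lemma}
\begin{proof}
Differentiation gives $N'=g''b$. Every withdrawal satisfies
\[
g(X)+g'(x^*)u\ge g(W\wedge x^*)+g'(x^*)[W-x^*]^+ .
\]
Since $Q\E[u]\le r$, taking expectations gives $N(x^*)\ge0$.

Equation \eqref{eq:hjb} reads
\begin{equation}\label{eq:hjb1}
Q\rho+r\,q(y)=Q\,\E[J(y,W)-h(y)],\qquad 0\le y<\bar s .
\end{equation}
For $y>0$, the function $J(y,\cdot)$ is convex, equals $h(y)$ at zero, and has derivative $g'(X)$. By \eqref{eq:kkt} and \eqref{eq:cross}, $X=w$ and $p=q(y)$ when $w\le x(y)$, and $g'(X)=p$ otherwise. Hence $p(y,w)$ is nondecreasing in $w$, and
\[
\partial_wJ(y,w)=g'(w\wedge x(y))+p(y,w)-q(y).
\]
Integrating in $w$ and substituting in \eqref{eq:hjb1} gives the equality in \eqref{eq:N}. The inequality follows from monotonicity in $w$ and \eqref{eq:ode}.

The right side of \eqref{eq:cons} is Lipschitz in $y$. Almost everywhere, its derivative is
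\[
\omega(y)\,\pr\big(p>q(y),\,s\ge y\big)-\pi(y)\,\E[p(y,W)-q(y)],
\]
which vanishes by \eqref{eq:ode}, \eqref{eq:cross} and \eqref{eq:pi}. Its limit as $y\uparrow\bar s$ is $\E[p;\,s=\bar s]=c$.

For \eqref{eq:omega}, take a shock at level $y>B$ and write $p-q(y)=\int_0^B\omega(y-v)\,\I_{\{y'<y-v\}}\,dv$. Then use \eqref{eq:ode} and \eqref{eq:cross}.
\end{proof}

We need the following case of Deny's theorem \cite{Deny,RS}. Let $M$ be a nonzero finite measure on $\R$ with a density. Every continuous $f\ge0$ that satisfies $f(t)=\int f(t+v)\,M(dv)$ for all $t\in\R$ is a nonnegative linear combination of those functions $e^{-\gamma t}$, $\gamma\in\R$, for which $\int e^{-\gamma v}M(dv)=1$.

\begin{lemma}\label{lem:renewal}
Let $f_k\ge0$ be locally bounded measurable functions, defined on intervals that exhaust $\R$, with $\int_{-B}^0f_k>0$. Let $\eta\in(0,B)$. Suppose that, on each bounded interval of values of $t$ and for all large $k$,
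\[
f_k(t)=\int_0^Ba_k(t,v)f_k(t-v)\,dv,\qquad \I_{\{v\le\eta\}}/K\le a_k(t,v)\le K ,
\]
and that $a_k(t,\cdot)\to a$ in $L^1[0,B]$, uniformly on that interval. Then $f_k(t)/f_k(0)\to e^{-\gamma t}$ locally uniformly, where $\gamma$ is the unique real root of $\int_0^Ba(v)e^{\gamma v}dv=1$.
\end{lemma}
\begin{proof}
Normalize $f_k$ so that $\int_{-B}^0f_k=1$. Gronwall's inequality bounds $f_k$ on bounded subsets of $[0,\infty)$. The lower bound on $a_k$ gives
\[
\int_t^{t+\eta/2}f_k\ge\frac{\eta}{2K}\int_{t-\eta/2}^tf_k .
\]
So the integrals of $f_k$ over each bounded interval are bounded. By the equation, the $f_k$ are locally uniformly bounded on $\R$. The functions $a*f_k$ are then locally equicontinuous, and $f_k-a*f_k\to0$ locally uniformly. Thus every subsequence has a further subsequence that converges locally uniformly to a continuous $f\ge0$ with $f=a*f$ and $\int_{-B}^0f=1$. Deny's theorem identifies $f$ as a positive multiple of $e^{-\gamma t}$.
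\end{proof}

{\bf Proof of Theorem \ref{thm:single}}:
All limits are taken along a sequence of capacities tending to infinity. Since $\E[W-x^*]^+>0$, we can fix $\eta>0$ with $\bar F(x^*+3\eta)>0$. Call a sequence of levels $y$ \emph{interior} if $y\to\infty$ and $\bar s-y\to\infty$. Call it \emph{regular} if, in addition, $x(y+t)\to x^*$ locally uniformly in $t$.

For a regular sequence, \eqref{eq:pi} allows us to apply Lemma \ref{lem:renewal} to $t\mapsto\pi(y-t)$, with $a(v)=(Q/r)\bar F(x^*+v)$. The kernels converge in $L^1$ because $\bar F$ is monotone. Hence, locally uniformly,
\begin{equation}\label{eq:piloc}
\pi(y+t)/\pi(y)\to e^{\gamma t},
\end{equation}
where $\gamma=\gamma_0$ in case (i), and $\gamma=0$ in cases (ii) and (iii).

\emph{Case (i):} Here $x^*=0$. If $\theta>0$, convexity gives $y\,q(y)\le h(0)\le Qg(B)/\theta$. If $\theta=0$, Lemma \ref{lem:N} gives $N(x)\ge b(0)g'(x)$, and so
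\begin{equation}\label{eq:decay}
\omega\ge b(0)\,q/(rB).
\end{equation}
In both cases $q(y)\to0$ as $y\to\infty$, uniformly in $\bar s$. So every interior sequence is regular.

Suppose that a step starts at $y\le\bar s-\eta$, and that $r\tau<\eta$ and $W>3\eta$. Then either $X\ge\eta$ and $p\ge g'(\eta)$, or $y'<y-\eta$ and $p\ge q(y-\eta)$. As $q\le\Lambda$, equation \eqref{eq:q} gives
\begin{equation}\label{eq:harnack}
q(0)\ge1/K,\qquad q(y)\ge q(y-\eta)/K\quad\text{for }\eta\le y\le\bar s-\eta .
\end{equation}

Take an interior sequence. By \eqref{eq:harnack}, the functions $t\mapsto q(y+t)/q(y)$ are locally uniformly bounded. By \eqref{eq:ode} and the bound $p(s,W)\le q(s-B)$, they are locally uniformly Lipschitz. In \eqref{eq:q} we have $p(s,W)=q(s-W+X)$, where $X\le x(s-B)\to0$. By dominated convergence, every subsequential limit $\hat q$ satisfies
\[
\hat q(t)=\E\big[e^{-\theta\tau}\hat q(t+r\tau-W)\big].
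\]
By Deny's theorem, $\hat q$ is a nonnegative combination of $e^{-\gamma_\theta t}$ and $e^{-\gamma_-t}$, where $\gamma_-\le0$ is the other real root of \eqref{eq:lundberg}. If $\theta>0$, then $\gamma_-<0$, and the second term is absent because $\hat q$ is nonincreasing. If $\theta=0$, it is absent by \eqref{eq:decay}. Therefore, locally uniformly,
\begin{equation}\label{eq:xloc}
x(y+t)/x(y)\to e^{-\gamma_\theta t/(\beta-1)} .
\end{equation}

This holds for every interior sequence, and hence uniformly over $\sqrt{\bar s}\le y\le\chi\bar s$, for each fixed $\chi<1$. Summing logarithms gives $\log x(\chi\bar s)\le-\gamma_\theta\chi\bar s/(\beta-1)+o(\bar s)$. For $\chi$ near $1$, the hypothesis on $\e$ then gives $x(\chi\bar s)<\e$ eventually. Together with \eqref{eq:harnack}, this shows that the level $y$ with $x(y)=\e$ eventually exists, and that these levels form an interior sequence.

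For these levels, \eqref{eq:deep} and \eqref{eq:piloc} give $\limsup\Pi(y-T)/\pi(y)\le Ke^{-\gamma_0T}$ for each $T>0$. Integrating \eqref{eq:piloc} from $-T$ and letting $T\to\infty$ gives $\Pi(y+t)/\pi(y)\to e^{\gamma_0t}/\gamma_0$. By \eqref{eq:tail},
\[
\pr\big(X>x(y+t)\big)\big/\,\pr(X>\e)\to e^{\gamma_0t}.
\]
Combining this with \eqref{eq:xloc}, and using monotonicity of the tail, proves case (i).

\emph{Cases (ii) and (iii):} Here $b(x^*)=0$. Put $d=\beta$ in case (ii) and $d=2$ in case (iii), so that $\alpha=d+1$. The difference $N(x)-N(x^*)$ does not depend on $\bar s$. There is a constant $C>0$ such that, as $v\downarrow0$,
\begin{equation}\label{eq:expand}
g''(x^*+v)\sim Cv^{d-2},\qquad b(x^*+v)\sim Q\bar F(x^*)v,\qquad N(x^*+v)-N(x^*)\sim\frac{CQ\bar F(x^*)}{d}\,v^d .
\end{equation}
Also, $N(x)\ge N(x^*)+|x-x^*|^d/K$ on $[0,2B]$, because $N'=g''b$ and $|b(x)|\ge|x-x^*|/K$ there. By \eqref{eq:N},
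\[
\bar s\le rB\int_0^{2B}\frac{g''(x)}{N(x)}\,dx\le K\big(1+N(x^*)^{-1/d}\big).
\]
Therefore
\begin{equation}\label{eq:Nsmall}
N(x^*)=O(\bar s^{-d})=o(\e^d).
\end{equation}
In particular, $\rho\to\E[g(W\wedge x^*)]$. By \eqref{eq:hjb1} at $y=0$ and strict convexity,
\[
r\,q(0)\to Q\,\E[g(W)-g(W\wedge x^*)]>r\,g'(x^*).
\]
So, for small $v>0$ and large $\bar s$, there is a level $y_v>0$ with $x(y_v)=x^*+v$.

We claim that $y=y_v$ is regular whenever $\e\le v\to0$. First, \eqref{eq:N} gives
\[
y\le rB\int_{x^*+v}^{2B}\frac{g''(x)}{N(x)}\,dx\le\frac Kv=o(\bar s),
\]
so $\bar s-y\to\infty$. Second, consider any sequence of levels in $(0,\bar s)$ with $x(y)\to x^*$. Then $N(x(y))\to0$. By \eqref{eq:N} and monotonicity in $w$, we get $p(y,x^*+2\eta)\to g'(x^*)$. A shock of size $x^*+2\eta$ at level $y$ therefore causes a blackout of at most $x^*+o(1)$, and eventually a withdrawal larger than $\eta$. Hence $y>\eta$ and $q(y)\le q(y-\eta)\le p(y,x^*+2\eta)$, so that $x(y-\eta)\to x^*$. Iterating shows that $y\to\infty$, and that $x(y-t)\to x^*$ for every $t\ge0$. Third, \eqref{eq:ode} gives $r\,\omega(y+t)\le Q(q(y-B)-q(y+t))$ for $t\ge0$. By Gronwall's inequality,
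\[
q(y-B)-q(y+t)\le e^{Qt/r}\big(q(y-B)-q(y)\big)\to0 .
\]
This proves the claim.

For such a sequence, Lemma \ref{lem:renewal} and \eqref{eq:omega} give $\omega(y+t)/\omega(y)\to1$ locally uniformly. By Lemma \ref{lem:single}, a shock $w$ at a level within distance $B$ of $y$ causes the withdrawal $[w-x^*]^++o(1)$. Hence, uniformly for $t,w\in[0,B]$,
\[
p(y+t,w)-q(y)=\omega(y)\big([w-x^*]^+-t+o(1)\big).
\]
Let $\sigma=\frac12\E[([W-x^*]^+)^2]$. Substituting in \eqref{eq:N} and \eqref{eq:cons}, and using \eqref{eq:piloc}, we obtain
\begin{equation}\label{eq:local}
N(x(y))\sim Q\sigma\,\omega(y),\qquad c\sim\sigma\,\pi(y)\,\omega(y).
\end{equation}

Fix $T>1$. The relations \eqref{eq:local} hold for every sequence $y_v$ with $\e\le v\le T\e$, and hence uniformly on this range. Change variables from $y$ to $v$, and use \eqref{eq:expand} and \eqref{eq:Nsmall}:
\[
\Pi(y_\e)-\Pi(y_{T\e})\sim cQ^2\sigma\int_\e^{T\e}\frac{g''(x^*+v)}{N(x^*+v)^2}\,dv
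\sim\frac{c\,\sigma d^2\,(1-T^{-d-1})}{(d+1)\,C\,\bar F(x^*)^2\,\e^{d+1}} .
\]
By \eqref{eq:local}, $\pi(y_v)\sim Qc/N(x^*+v)$. So \eqref{eq:deep} and \eqref{eq:piloc} give $\Pi(y_{T\e})\le Kc\,(T\e)^{-d-1}$ eventually, with $K$ independent of $T$. Letting $T\to\infty$ determines the asymptotics of $\Pi(y_\e)$. The term $\pi(y_\e)=O(c\,\e^{-d})$ in \eqref{eq:tail} is of lower order, and we conclude that
\[
\pr(X>x^*+\e)\sim\frac{c\,\sigma d^2}{(d+1)\,C\,\bar F(x^*)\,\e^{d+1}} .
\]
This is \eqref{eq:sharp}. Applying it to both $\e$ and $t\e$ gives the Pareto limit. \bqed

\end{document}
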